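\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}

\title{On the Kronecker forms of linearizations in ansatz spaces for square singular matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ansatz space $\M_1(P)$ of a square, real or complex matrix polynomial $P(\lambda)$ of degree $k\ge 2$ is studied for an arbitrary polynomial basis. The Kronecker forms of all its pencils of maximal normal rank are determined by explicit inequalities. This covers every linearization in $\M_1(P)$, strong or not, with no assumption on the $Z$-rank or on the regularity of $P(\lambda)$. Each admissible form is shown to occur for every nonzero ansatz vector, and the codimension of the set on which it occurs is computed. As consequences, the possible left minimal indices and $Z$-rank deficiencies of linearizations are found. Moreover, the pencils that are not (strong) linearizations are shown to have codimension exactly $\min\{k,p+\delta\}$, where $p$ is the nullity of $P(\lambda)$, and $\delta$ is $1$ if all left minimal indices vanish and $0$ otherwise. For square polynomials, the classification of strong linearizations is extended to block Kronecker ansatz spaces.
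\end{abstract}

\section{Introduction}

Ansatz spaces were introduced in \cite{MMMM} as a systematic source of linearizations for an $n\times n$ matrix polynomial $P(\lambda)$ of degree $k\ge2$. If the entries of the vector $\Phi_k(\lambda)$ form a basis of the polynomials of degree less than $k$, the space $\M_1(P)$ consists of the $kn\times kn$ pencils with
\begin{equation}\label{ansatz}
\mathcal L(\lambda)\big(\Phi_k(\lambda)\otimes I_n\big)=v\otimes P(\lambda)
\end{equation}
for some constant ansatz vector $v$. Fa\ss bender and Saltenberger \cite[Thm.~1]{FS} showed, for orthogonal bases, that these pencils are the products $TF(\lambda)$ of a matrix $T=[\,v\otimes I_n\;\;B\,]$ and one fixed anchor pencil $F(\lambda)$. Nonsingularity of $T$ is the full $Z$-rank condition of \cite{MMMM,DDM}. For regular $P(\lambda)$, the Strong Linearization Theorem \cite{MMMM,NNT}, \cite[Thm.~3]{FS} says that this condition is equivalent to $\mathcal L(\lambda)$ being regular, a linearization, or a strong linearization. So only one Kronecker form occurs among the regular pencils of the space.

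For singular $P(\lambda)$, De Ter\'an, Dopico and Mackey \cite{DDM} proved that pencils of full $Z$-rank are still strong linearizations, and they found their minimal indices. They also gave examples of strong linearizations of deficient $Z$-rank and of linearizations that are not strong \cite[Ex.~2, Ex.~3]{DDM}. The singular version of the Strong Linearization Theorem in \cite[Thm.~5]{FS} does not reach such pencils, because its hypothesis is equivalent to full $Z$-rank \cite[Thm.~4]{FS}. Further sufficient conditions appear in \cite{NP}, for rectangular polynomials in \cite{DB}, and for block Kronecker ansatz spaces in \cite{FS2}. The double ansatz space of a singular polynomial, which contains no linearization, is analyzed in \cite{DN}.

Here we remove the $Z$-rank assumption. Let $P(\lambda)$ have normal rank $n-p$ and left minimal indices $\eta_1,\dots,\eta_p$. Our main result, Theorem~\ref{main}, lists all Kronecker forms of pencils of the maximal normal rank $kn-p$ in $\M_1(P)$ and gives the codimension of each. For $p=0$ it reduces to the Strong Linearization Theorem. In general it implies that nonnegative integers $\zeta_1,\dots,\zeta_p$ are the left minimal indices of a linearization in $\M_1(P)$ if and only if
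\begin{equation}\label{dominance}
\sum_{\zeta_i\le u}\zeta_i\;\le\;\sum_{\eta_i\le u}\eta_i\qquad\text{for all }u\ge0,
\end{equation}
and that the linearization is strong exactly when $\sum\zeta_i=\sum\eta_i$. We also sharpen the genericity statements of \cite{MMMM,DDM,FS} by computing the codimension of the exceptional set. The restriction to maximal rank is essential: for smaller ranks, the forms that occur are not determined by the eigenstructure of $P(\lambda)$ (Remark~\ref{lowrank}).

The closest earlier work on the technical side concerns matrix pencils. Describing the products $TF(\lambda)$ with an \emph{unconstrained} matrix $T$ is an instance of the row completion problem. That problem was solved by Dodig and by Dodig and Sto\v si\'c in terms of generalized majorization, see \cite{DS} and \cite[Thm.~2.6]{ABMR}. The order (\ref{dominance}) is, apart from the treatment of zero indices, the weighted dominance by which Sz\'ant\'o and Sz\"oll\H{o}si describe embeddings of preinjective Kronecker modules \cite{SS}. We claim no priority for the unconstrained problem, but we prove the case we need directly, in a form that does not involve the rank of $T$. What is added here is that the ansatz constraint on $T$ excludes no form of maximal rank, together with the resulting classification and the codimensions.

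Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:multiples} treats unconstrained products, and Section~\ref{sec:main} contains the main theorem. The $Z$-rank and the genericity of linearizations are discussed in Section~\ref{sec:generic}, other ansatz spaces in Section~\ref{sec:other}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $\F$ be $\R$ or $\C$, and put $x_+=\max\{x,0\}$. Dimensions of sets are those of semialgebraic sets if $\F=\R$ and of constructible sets if $\F=\C$. The rank of a matrix polynomial $A(\lambda)$ is its normal rank, and $\mathcal N_r(A)$, $\mathcal N_\ell(A)$ are its rational nullspaces. We often omit the argument $\lambda$. For $\mu\in\C\cup\{\infty\}$ and $j\ge1$, let $w_j(\mu,A)$ be the number of elementary divisors of $A$ at $\mu$ of degree at least $j$. The structure of a pencil at $\infty$ is always defined by $\rev_1A(\lambda)=\lambda A(1/\lambda)$.

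Strict equivalence is denoted by $\sim$. By Kronecker's theorem \cite[Ch.~XII]{Gant}, the minimal indices and elementary divisors are a complete set of invariants for it, and every pencil satisfies
\[
A\sim A_r\oplus A_{\rm reg}\oplus H_{\eta_1}\oplus\dots\oplus H_{\eta_p}.
\]
Here $A_{\rm reg}$ is regular and $A_r$ is a direct sum of blocks $R_\epsilon$, one for each right minimal index $\epsilon$. The block $R_\epsilon$ is the $\epsilon\times(\epsilon+1)$ pencil with $-1$ on the diagonal and $\lambda$ on the superdiagonal, and $H_\eta=R_\eta^T$. For two pencils let
\[
\Hom(A,A')=\{(T,S)\text{ constant}\mid TA(\lambda)=A'(\lambda)S\},\qquad h(A,A')=\dim\Hom(A,A').
\]
The number $h$ is additive in both arguments. For regular pencils $A$, $A'$, with $A$ of order $m$, one has (see, e.g., \cite{DE})
\begin{equation}\label{homtable}
\begin{gathered}
h(H_a,H_b)=(b-a+1)_+,\qquad h(H_a,R_b)=a+b,\qquad h(H_a,A)=h(A,R_b)=m,\\
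h(A,A')=\sum_{\mu,j}w_j(\mu,A)\,w_j(\mu,A'),\qquad h(A,H_a)=h(R_b,A)=h(R_b,H_a)=0.
\end{gathered}
\end{equation}

Throughout, $P(\lambda)\in\F[\lambda]^{n\times n}$ has degree $k\ge2$, rank $n-p$, right minimal indices $\epsilon_1,\dots,\epsilon_p$ and left minimal indices $\eta_1,\dots,\eta_p$. Thus $0\le p<n$. We put $N=kn$. An $N\times N$ pencil is a linearization for $P$ if it is unimodularly equivalent to $P\oplus I_{N-n}$. By the Smith form, this means that it has rank $N-p$ and the finite elementary divisors of $P$. It is strong if it has the infinite elementary divisors of $P$ as well.

Let $\Lambda_k=[\,\lambda^{k-1}\;\cdots\;\lambda\;\;1\,]^T=W\Phi_k$ with $W\in\F^{k\times k}$ nonsingular. As anchor pencil we take the first Frobenius companion form of $P$ multiplied from the right by $W\otimes I_n$, and call it $F_P$. It is a strong linearization with right minimal indices $\epsilon_i+k-1$ and left minimal indices $\eta_i$ \cite[Thm.~5.10]{DDM}. Applying \cite[Thm.~1]{FS} for the monomial basis to $\mathcal L(W^{-1}\otimes I_n)$, we see that $\mathcal L$ satisfies (\ref{ansatz}) if and only if
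\begin{equation}\label{char}
\mathcal L(\lambda)=TF_P(\lambda),\qquad T=[\,v\otimes I_n\;\;B\,],\quad B\in\F^{N\times(N-n)} .
\end{equation}
The pair $(v,B)$ is unique. For orthogonal bases, $F_P$ differs from the anchor pencil of \cite{FS} by a nonsingular constant left factor. For $v\neq0$, the number $\dim\ker T$ is the $Z$-rank deficiency of $\mathcal L$. We write $\M_1(P;v)$ for the affine space of pencils with ansatz vector $v$.

By (\ref{char}), no pencil in $\M_1(P)$ has rank greater than $N-p$. By (\ref{ansatz}), a pencil with $v=0$ has rank at most $N-n<N-p$. Hence all pencils of maximal rank, and in particular all linearizations, have $v\ne0$.

\section{Constant Left Multiples of a Pencil}\label{sec:multiples}

In this section we decide which pencils have the form $TF$, up to strict equivalence, when $F$ is a given square pencil and the rank is preserved. Two lemmas are needed, one for the left singular blocks and one for the regular part.

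Let $\eta$ and $\zeta$ be any two lists of $p$ nonnegative integers. For integers $t\ge0$ define
\begin{equation}\label{kappa}
\kappa_t=\max_{u\ge t}\Big(\sum_{\eta_i>u}(\eta_i-t)-\sum_{\zeta_i>u}(\zeta_i-t)\Big).
\end{equation}
Note that $\kappa_t\ge0$, with equality for $t\ge\max\eta_i$. For $t\ge-1$ let
\[
\mathcal P_t(\eta)=\{f\in\C[z]^p\mid \deg f_i<\eta_i-t\text{ for all }i\},
\]
where $\deg0=-\infty$. Let $\mathcal C$ be the vector space of all $C\in\C[z]^{p\times p}$ with $\deg C_{ji}\le\zeta_j-\eta_i$. Each $C\in\mathcal C$ maps $\mathcal P_t(\eta)$ into $\mathcal P_t(\zeta)$. We denote the kernel of this map by $\mathcal K_t(C)$.

The kernel of $C$ in $\C[z]^p$ is a direct summand, because the image is free. Choose a basis of this kernel that is reduced with respect to the shifted degree $\max_i(\deg f_i-\eta_i)$. Let $g_1,\dots,g_m$ be the basis vectors of negative shifted degree, and call these degrees $-s_1,\dots,-s_m$. By the predictable degree property of reduced bases \cite{Forney}, for $t\geq0$ the vectors $z^eg_l$ with $0\le e<s_l-t$ form a basis of $\mathcal K_t(C)$. Thus
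\begin{equation}\label{kerdim}
\dim\mathcal K_t(C)=\sum_{l=1}^m(s_l-t)_+\qquad(t\ge0).
\end{equation}
The first lemma computes the rank of a generic homomorphism, an approach to Kronecker modules that is also used in \cite{Han}.

\begin{lemma}\label{lem:rank}
We have $\dim\mathcal K_t(C)\ge\kappa_t$ for all $C\in\mathcal C$ and $t\ge0$. There is one $C\in\mathcal C$ for which equality holds for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $u\ge t$. A vector in $\mathcal P_t(\eta)$ that is supported on the components with $\eta_i>u$ is mapped to a vector supported on the components with $\zeta_j>u$. Comparing dimensions gives the inequality.

The condition $\dim\mathcal K_t(C)\le\kappa_t$ is Zariski open in $\mathcal C$, and it is automatic for large $t$. It therefore suffices to satisfy it for one fixed $t$. Put $\kappa=\kappa_t$. After reordering, let $a_1\ge a_2\ge\cdots$ be the positive numbers among the $\eta_i-t$, and $b_1\ge b_2\ge\cdots$ those among the $\zeta_j-t$. By (\ref{kappa}),
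\begin{equation}\label{hall}
\sum_{a_i\ge a}a_i\le\kappa+\sum_{b_j\ge a}b_j\qquad\text{for all }a\ge1 .
\end{equation}
Lay out consecutive intervals of integers $\mathcal I_1,\mathcal I_2,\dots$ with $a_1,a_2,\dots$ points, starting at $1$. Lay out consecutive intervals $\mathcal J_1,\mathcal J_2,\dots$ with $b_1,b_2,\dots$ points, starting at $\kappa+1$. By (\ref{hall}) with $a=a_i$, every point $x>\kappa$ of $\mathcal I_i$ lies in some $\mathcal J_j$ with $b_j\ge a_i$. In particular, $\mathcal I_i$ cannot extend beyond both ends of an interval $\mathcal J_j$.

The points of $\mathcal I_i$ label, from left to right, the monomials $1,z,\dots,z^{a_i-1}$ in component $i$ of $\mathcal P_t(\eta)$. The points of $\mathcal J_j$ label those in component $j$ of $\mathcal P_t(\zeta)$. Put $C_{ji}=0$ unless $\mathcal I_i$ meets $\mathcal J_j$. If they meet, put
\[
C_{ji}=\begin{cases}
z^{\min\mathcal I_i-\min\mathcal J_j}&\text{if }\mathcal I_i\subseteq\mathcal J_j,\\
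z^{b_j-a_i}&\text{if $\mathcal I_i$ extends beyond the right end of $\mathcal J_j$},\\
1&\text{if $\mathcal I_i$ extends beyond the left end of $\mathcal J_j$}.
\end{cases}
\]
Then $C\in\mathcal C$. Let $r=|\mathcal I_i\cap\mathcal J_j|$. In the three cases, $C_{ji}$ maps all points, the last $r$ points, or the first $r$ points of $\mathcal I_i$ onto the subset $\mathcal I_i\cap\mathcal J_j$ of $\mathcal J_j$. If $\mathcal I_i$ meets two intervals, the two parts of $\mathcal I_i$ used here are disjoint. Hence the $0$--$1$ matrix $\widehat C$ of the map $\mathcal P_t(\eta)\to\mathcal P_t(\zeta)$ has $\sum a_i-\kappa$ entries $1$ in distinct rows and columns.

The bipartite graph $\Gamma$ that joins intersecting intervals is a forest. Indeed, in a cycle, the interval with the smallest right endpoint would have two disjoint neighbors that both contain this endpoint. Now consider the bipartite graph of the nonzero entries of $\widehat C$. It maps to $\Gamma$, and distinct edges at a vertex have distinct images. A cycle in it would give a closed walk in $\Gamma$ that never immediately retraces an edge, which is impossible. So this graph is a forest, too. A forest has at most one perfect matching. The square submatrix of $\widehat C$ through the entries found above therefore has determinant $\pm1$, and $\dim\mathcal K_t(C)\le\kappa$.
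\end{proof}

Lemma~\ref{lem:rank} and (\ref{kerdim}) give $\kappa_t=\sum_l(s_l-t)_+$ with $\sum_ls_l=\kappa_0$. Together with the definition of $\kappa_0$ this shows, for $\Delta=\sum\eta_i-\sum\zeta_i$, that
\begin{equation}\label{kappafacts}
\kappa_t\le(\kappa_0-t)_+,\qquad \kappa_0\ge\Delta,\qquad \kappa_0=\Delta\iff\text{(\ref{dominance}) holds}.
\end{equation}

We turn to the regular part. For a finite-dimensional $\C[z]$-module $J$ let $w_j(\alpha,J)$ be the number of Jordan blocks of $z$ at $\alpha$ of order at least $j$. Given a finitely supported family of nonnegative integers $c_j(\alpha)$, sort \emph{all} its members as $c_{[1]}\ge c_{[2]}\ge\cdots$ and put
\begin{equation}\label{gamma}
\gamma_t=\sum_{i>t}c_{[i]}\qquad(t\ge0).
\end{equation}
The next lemma is a module version of arguments from pole assignment, compare \cite{Zaballa}. Its second part uses the familiar link between horizontal strips and cyclic quotients that underlies Pieri's rule.

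\begin{lemma}\label{lem:torsion}
Let $J,J'$ be finite-dimensional $\C[z]$-modules and $c_j(\alpha)=w_j(\alpha,J')-w_j(\alpha,J)$.
\begin{enumerate}
\item If $J\subseteq J'$, then all $c_j(\alpha)\ge0$, and for each $t\ge0$ there is a polynomial $q$ of degree $t$ with $\dim q(z)(J'/J)\le\gamma_t$.
\item Assume that all $c_j(\alpha)\ge0$. Let $s_1,\dots,s_m$ be positive integers with $\sum_l(s_l-t)_+\le\gamma_t$ for all $t\ge0$ and equality for $t=0$. Then there are an embedding $\iota:J\to J'$ and $x_1,\dots,x_m\in J'$ such that the vectors $z^ex_l$, $0\le e<s_l$, form a basis of $J'$ modulo $\iota J$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Fix $\alpha$ and let $Z=z-\alpha$. The formula $w_j(\alpha,J)=\dim(\ker Z\cap Z^{j-1}J)$ shows $c_j(\alpha)\ge0$. Let $G_j$ be the image of $\ker(Z^j|_{J'})$ in $J'/J$. Then $G_{j-1}\subseteq G_j$, $ZG_j\subseteq G_{j-1}$ and $\dim G_j-\dim G_{j-1}=c_j(\alpha)$. So taking the preimage of a subspace under $Z:G_j\to G_{j-1}$ raises its dimension by at least $c_j(\alpha)$. By induction on $r$,
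\[
\dim(G_{j_r}\cap\ker Z^r)\ge c_{j_1}(\alpha)+\dots+c_{j_r}(\alpha)\qquad\text{whenever }j_1<\dots<j_r .
\]
Choose $t$ pairs $(\alpha,j)$ that carry the $t$ largest numbers $c_j(\alpha)$, and let $r_\alpha$ of them belong to $\alpha$. The polynomial $q=\prod_\alpha(z-\alpha)^{r_\alpha}$ has nullity at least $\gamma_0-\gamma_t$ on $J'/J$. Since $\dim J'/J=\gamma_0$, the claim follows.

2. The hypothesis says that $c_{[1]}+\dots+c_{[t]}\le\sum_l\min\{s_l,t\}$ for all $t$ and that the totals agree. By the Gale--Ryser theorem \cite{Ryser}, this is equivalent to the existence of a $0$--$1$ matrix with row sums $s_l$ and column sums $c_j(\alpha)$. We use induction on $m$. If $m=0$, then $J\cong J'$.

For $m\geq1$, select $s_m$ columns $(\alpha,j)$ with the largest sums, preferring larger $j$ in case of a tie. We may assume that the last row has its ones in these columns. For if it has a $0$ in a selected column and a $1$ in an unselected one, some other row has the opposite pattern, and the four entries can be interchanged.

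Let $w_j''(\alpha)=w_j(\alpha,J')-1$ for the selected pairs, and $w_j''(\alpha)=w_j(\alpha,J')$ otherwise. This sequence is nonincreasing in $j$. Indeed, $w_j(\alpha,J')=w_{j+1}(\alpha,J')$ implies $c_{j+1}(\alpha)\ge c_j(\alpha)$, and then $(\alpha,j)$ is not selected without $(\alpha,j+1)$. Let $\rho_1\ge\dots\ge\rho_r$ be the Jordan block orders of $J'$ at $\alpha$, and let $\sigma_1\ge\dots\ge\sigma_r\ge0$ be those described by $w''(\alpha)$. As each $w_j$ was lowered by at most one, $\rho_i\ge\sigma_i\ge\rho_{i+1}$, where $\rho_{r+1}=0$.

Let $y_i$ generate the block of order $\rho_i$, put $y_{r+1}=0$, and consider the elements
\[
Z^{\rho_i-\sigma_i}y_i+y_{i+1},\qquad i=1,\dots,r .
\]
The $i$th of them is annihilated by $Z^{\sigma_i}$, so they generate a module of dimension at most $\sum\sigma_i$. The quotient of the $\alpha$-primary part of $J'$ by this module is generated by $y_1$ and has dimension at most $\sum(\rho_i-\sigma_i)$. Both bounds must be attained, so the submodule has block orders $\sigma_i$. Summing over $\alpha$ gives $J''\subseteq J'$ with invariants $w''$ such that $J'/J''$ is cyclic of dimension $s_m$. Let $x_m$ generate this quotient. The first $m-1$ rows of the $0$--$1$ matrix show that the induction hypothesis applies to $J$, $J''$ and $s_1,\dots,s_{m-1}$.
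\end{proof}

\begin{proposition}\label{prop:multiples}
Let $F$ and $Q$ be $N\times N$ pencils over $\F$ of rank $N-p$, with left minimal indices $\eta$ and $\zeta$ respectively. Put $c_j(\mu)=w_j(\mu,Q)-w_j(\mu,F)$ for $\mu\in\C\cup\{\infty\}$. Then $Q\sim TF$ for some $T\in\F^{N\times N}$ if and only if $F$ and $Q$ have the same right minimal indices, all $c_j(\mu)\ge0$, and $\kappa_t\le\gamma_t$ for all $t\ge0$.
\end{proposition}

\begin{proof}
If $TF$ has rank $N-p$, the inclusion $\mathcal N_r(F)\subseteq\mathcal N_r(TF)$ is an equality. So we may assume that the right minimal indices agree. Counting columns in the Kronecker forms then gives
\begin{equation}\label{indexsum}
\sum_{\mu,j}c_j(\mu)=\sum_i\eta_i-\sum_i\zeta_i=\Delta .
\end{equation}
A matrix $T$ as required exists if and only if $\Hom(F,Q)$ contains a pair with $\det S\ne0$. A real polynomial that vanishes on a real vector space vanishes on its complexification, so we may take $\F=\C$. Write $F=F_r\oplus F_0$ and $Q=F_r\oplus Q_0$ in Kronecker form. Since $h(F_r,Q_0)=0$, all pairs in $\Hom(F,Q)$ are block upper triangular, with square diagonal blocks in $S$. Hence it suffices to consider $\Hom(F_0,Q_0)$.

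After a shift of $\lambda$, zero is an eigenvalue of neither pencil. In suitable bases, $F_0$ is then the map $1-\lambda z:U\to V$, where
\[
U=\mathcal P_0(\eta)\oplus J\;\subseteq\;V=\mathcal P_{-1}(\eta)\oplus J\;\subseteq\;\C[z]^p\oplus J .
\]
The $i$th polynomial component gives $H_{\eta_i}$. The finite-dimensional module $J$ gives the regular part, an eigenvalue $\mu$ corresponding to the eigenvalue $1/\mu$ of $z$. Describe $Q_0$ in the same way by $\zeta$, $J'$, $U'$ and $V'$.

The equation $TF_0=Q_0S$ says that $S=T|_U$ and $T(zy)=zT(y)$ for $y\in U$. So $T(z^ee_i)=z^eT(e_i)$ for $e\le\eta_i$, and $T|_J$ is a module homomorphism, whose image lies in the torsion part $J'$. The solutions are therefore exactly the restrictions of the module homomorphisms
\[
(f,y)\mapsto(Cf,\;Df+\iota y),\qquad C\in\mathcal C,\quad D:\C[z]^p\to J',\quad \iota:J\to J' .
\]
The degree bounds on $C$ express that $z^{\eta_i}T(e_i)\in V'$. As $\dim U=\dim U'$, the map $S$ is nonsingular if and only if
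\begin{equation}\label{injective}
\iota\ \text{is injective and $D$ induces an injective map }\mathcal K_0(C)\to J'/\iota J .
\end{equation}

Assume (\ref{injective}). Lemma~\ref{lem:torsion}.1 gives $c_j(\mu)\ge0$ and, for each $t$, a polynomial $q$ of degree $t$. The space $q\,\mathcal K_t(C)$ lies in $\mathcal K_0(C)$, so $D$ maps it injectively into $q(z)(J'/\iota J)$. With Lemma~\ref{lem:rank} we get $\kappa_t\le\dim\mathcal K_t(C)\le\gamma_t$.

Conversely, assume the inequalities and take the matrix $C$ of Lemma~\ref{lem:rank}. By (\ref{kerdim}) we have $\sum_l(s_l-t)_+=\kappa_t\le\gamma_t$. Equality holds for $t=0$ by (\ref{kappafacts}) and (\ref{indexsum}). Take $\iota$ and $x_l$ from Lemma~\ref{lem:torsion}.2. The vectors $g_l$ are part of a basis of $\C[z]^p$, so there is a homomorphism $D$ with $Dg_l=x_l$. It satisfies (\ref{injective}).
\end{proof}

\section{Kronecker Forms in Generalized Ansatz Spaces}\label{sec:main}

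In (\ref{char}) the first block column of $T$ is prescribed. We now show that the right singular blocks of $F_P$ leave enough freedom to meet this constraint. For a pencil $F=\lambda X+Y$, let $\mathcal V(F)$ be the span of the coefficient vectors of all $Xx(\lambda)$ with polynomial $x\in\mathcal N_r(F)$. If $F$ is in Kronecker form, this is the coordinate subspace belonging to the rows of $F_r$. Its dimension is the sum of the right minimal indices.

\begin{lemma}\label{lem:ansatz}
Let $F$ be an $N\times N$ pencil of rank $N-p$. Let $E\subseteq\F^N$ be a subspace with
\begin{equation}\label{room}
\dim\big((\mathcal V(F)+E)/E\big)\ge p,
\end{equation}
and let $\tau:E\to\F^N$ be linear and injective. For every $T\in\F^{N\times N}$ with $\rank TF=N-p$ there is a $\widetilde T\in\F^{N\times N}$ with
\[
\widetilde T|_E=\tau,\qquad\rank\widetilde T=\rank T,\qquad\widetilde TF\sim TF .
\]
\end{lemma}

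\begin{proof}
Put $\mathcal V=\mathcal V(F)$, $K=\ker T$ and $d=\dim K$. Over $\F(\lambda)$, the span of $K$ meets the column space of $F$ trivially. That column space has dimension $N-p$, and it contains $\mathcal V$ because $F_r$ has full row rank. Thus $d\le p$ and $K\cap\mathcal V=0$.

Let $\pi:\F^N\to\F^N/E$ be the quotient map and $\Pi$ a projection of $\F^N/E$ onto $\pi\mathcal V$. By (\ref{room}) there is an injective linear map $\beta:K\to\pi\mathcal V$. Choose a linear map $\rho:K\to\mathcal V$ with $\pi\rho=\beta-\Pi\pi$ on $K$, and put $\widetilde K=\{y+\rho y\mid y\in K\}$. Since $\Pi\pi(y+\rho y)=\beta y$, we have
\[
\dim\widetilde K=d,\qquad\widetilde K\cap E=0,\qquad\widetilde K\oplus\mathcal V=K\oplus\mathcal V .
\]
Hence $\tau$ extends to a matrix $\widetilde T$ with kernel $\widetilde K$.

Let $\mathcal U$ be the subspace belonging to the columns of $F_r$. Both coefficients of $F$ map $\mathcal U$ into $\mathcal V$, and $T$ is injective on $\mathcal V$. In bases adapted to $\mathcal U$ and $T\mathcal V$ we obtain
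\begin{equation}\label{triangular}
TF\sim\begin{bmatrix}F_r&*\\0&G\end{bmatrix},
\end{equation}
where $G$ consists of $d$ zero rows and the pencil $\F^N/\mathcal U\to\F^N/(K+\mathcal V)$ induced by $F$. The pencil $\widetilde TF$ has such a form with the same $F_r$ and the same $G$.

From $\rank TF=\rank F$ we see that $G$ has full column rank. So the right null vectors in (\ref{triangular}) are those of $F_r$, and the left null vectors are those of $G$, each padded with zeros. Moreover, $F_r$ and $\rev_1F_r$ have polynomial right inverses. The block $*$ can thus be removed by unimodular column operations, both in (\ref{triangular}) and in its reversal. Therefore $TF$ and $\widetilde TF$ both have the Kronecker invariants of $F_r\oplus G$.
\end{proof}

\begin{theorem}[Kronecker Forms in $\M_1(P)$]\label{main}
Let $P(\lambda)\in\F[\lambda]^{n\times n}$ have degree $k\ge2$, rank $n-p$, right minimal indices $\epsilon_i$ and left minimal indices $\eta_i$, and let $0\ne v\in\F^k$. Let $Q(\lambda)$ be a $kn\times kn$ pencil over $\F$ of rank $kn-p$ with left minimal indices $\zeta_i$. Put $c_j(\mu)=w_j(\mu,Q)-w_j(\mu,P)$ for $j\ge1$ and $\mu\in\C\cup\{\infty\}$. Then $\M_1(P;v)$ contains a pencil strictly equivalent to $Q(\lambda)$ if and only if the following conditions hold:
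\begin{enumerate}
\item The right minimal indices of $Q(\lambda)$ are $\epsilon_1+k-1,\dots,\epsilon_p+k-1$.
\item All $c_j(\mu)$ are nonnegative.
\item With $c_{[1]}\ge c_{[2]}\ge\cdots$ denoting all the $c_j(\mu)$ in nonincreasing order,
\[
\sum_{\eta_i>u}(\eta_i-t)-\sum_{\zeta_i>u}(\zeta_i-t)\le\sum_{i>t}c_{[i]}\qquad\text{for all integers }0\le t\le u .
\]
\end{enumerate}
In this case the pencils strictly equivalent to $Q(\lambda)$ form a subset of $\M_1(P;v)$ of codimension
\begin{equation}\label{codim}
\sum_{\mu,j}w_j(\mu,Q)\,c_j(\mu)+\sum_{i,j=1}^p\Big((\zeta_j-\zeta_i+1)_+-(\zeta_j-\eta_i+1)_+\Big).
\end{equation}
They are linearizations if and only if $c_j(\mu)=0$ for all $j$ and all finite $\mu$, and strong linearizations if and only if all $c_j(\mu)$ vanish.
\end{theorem}

\begin{proof}
Write $F=F_P=\lambda X+Y$ and $E=e_1\otimes\F^n$. The three conditions are those of Proposition~\ref{prop:multiples}, so they are necessary by (\ref{char}). They are sufficient by Lemma~\ref{lem:ansatz} with $\tau(e_1\otimes x)=v\otimes x$, once (\ref{room}) is checked. Let $x_1,\dots,x_p$ be a right minimal basis of $P$. Then $\Phi_k\otimes x_i\in\mathcal N_r(F)$. Since $k\ge2$, the last block of $X(\Phi_k\otimes x_i)$ is the last block of $\Lambda_k\otimes x_i$, which is $x_i$. The vectors $x_i(0)$ are linearly independent, while the last block of every vector in $E$ is zero. This proves (\ref{room}).

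For the codimension, let $\Omega$ be the set of triples $(G,T,S)$ with $(T,S)\in\Hom(F,Q)$, with $G$ and $S$ nonsingular of order $N$, and with $T|_E$ injective. It is a nonempty Zariski open subset of a vector space of dimension $N^2+h(F,Q)$. The map $(G,T,S)\mapsto GT$ sends $\Omega$ onto
\[
\mathcal T=\{T'\mid T'F\sim Q,\ T'|_E\text{ is injective}\}.
\]
Its fiber over $T'$ is parametrized by the nonsingular pairs $(G,S)$ with $T'F=GQS$. These form a coset of the stabilizer of $Q$, which has dimension $h(Q,Q)$. Thus $\dim\mathcal T=N^2+h(F,Q)-h(Q,Q)$.

Left multiplication by nonsingular matrices preserves $\mathcal T$ and is transitive on the injective maps $E\to\F^N$. So all fibers of $T'\mapsto T'|_E$ are isomorphic, and they have dimension $\dim\mathcal T-Nn$. The fiber over $\tau$ is the set in question. As $\M_1(P;v)$ has dimension $N^2-Nn$, the codimension is $h(Q,Q)-h(F,Q)$.

We evaluate this difference with (\ref{homtable}), splitting the second argument into its blocks. The common summand $F_r$ of $F$ and $Q$ cancels in the first argument. The remaining parts of $F$ and $Q$ have the same number $m$ of columns, so a block $R_b$ contributes $m+pb$ to both terms. The regular part of $Q$ gives the first sum in (\ref{codim}), because both pencils have $p$ left singular blocks. The blocks $H_{\zeta_j}$ give the second sum. The last assertion is the description of linearizations in Section~\ref{sec:prelim}.
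\end{proof}

A strong linearization in $\M_1(P)$ is thus determined, up to strict equivalence, by its left minimal indices. For these the conditions become much shorter.

\begin{corollary}\label{cor:indices}
Let $P(\lambda)$ and $v\neq0$ be as in Theorem~\ref{main}. Nonnegative integers $\zeta_1,\dots,\zeta_p$ are the left minimal indices of a linearization in $\M_1(P;v)$ if and only if (\ref{dominance}) holds. Such a linearization is strong if and only if $\sum\zeta_i=\sum\eta_i$.
\end{corollary}

\begin{proof}
For a linearization in $\M_1(P;v)$ we have $\kappa_0\le\gamma_0=\Delta$ by (\ref{indexsum}). This gives (\ref{dominance}) by (\ref{kappafacts}). The linearization is strong exactly when $\gamma_0=0$.

Conversely, (\ref{dominance}) gives $\Delta=\kappa_0\ge0$. In the Kronecker form of $F_P$, replace $\eta$ by $\zeta$ and enlarge the largest block at $\infty$ (of order zero if there is none) by $\Delta$. For the resulting pencil, $\Delta$ of the numbers $c_j(\infty)$ equal $1$ and all other $c_j(\mu)$ vanish. So $\gamma_t=(\Delta-t)_+\ge\kappa_t$ by (\ref{kappafacts}), and Theorem~\ref{main} applies.
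\end{proof}

Ordinary majorization would not suffice here. The list $\zeta=(4,2,2,0)$ majorizes $\eta=(3,3,1,1)$, but it violates (\ref{dominance}) for $u=2$.

\begin{example}
In the monomial basis consider
\[
P(\lambda)=\begin{bmatrix}\lambda^2&0&0\\ \lambda&0&0\\1&0&0\end{bmatrix},\qquad
\mathcal L_\theta(\lambda)=\begin{bmatrix}
\lambda&0&0&0&0&0\\
1-\theta&0&0&\theta\lambda&0&0\\
0&0&0&1&0&0\\
0&0&0&0&0&0\\
0&-1&0&0&\lambda&0\\
0&0&-1&0&0&\lambda
\end{bmatrix}\in\M_1(P;e_1).
\]
Here $p=2$, $\eta=(1,1)$, and $P$ has no eigenvalues. By Theorem~\ref{main}, the pencils of rank $4$ in $\M_1(P;e_1)$ have right minimal indices $(1,1)$ and exactly the following forms. Each codimension refers to fixed eigenvalues.
\begin{center}
\begin{tabular}{c|l|c}
$\zeta$&regular part&codimension\\ \hline
$(1,1)$&none&$0$\\
$(2,0)$&none&$1$\\
$(1,0)$&order one&$3$\\
$(0,0)$&order two, one block for each eigenvalue&$6$\\
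$(0,0)$&two blocks of order one at the same eigenvalue&$8$
\end{tabular}
\end{center}
For $\theta\notin\{0,1\}$ the pencil $\mathcal L_\theta$ is a strong linearization with $\zeta=(2,0)$. Both $\mathcal L_0$ and $\mathcal L_1$ have $\zeta=(1,0)$. The first has the eigenvalue $\infty$ and is a linearization that is not strong. The second has the eigenvalue $0$ and is not a linearization.
\end{example}

\begin{remark}\label{lowrank}
No criterion in terms of the eigenstructure of $P$ can cover all ranks. In the monomial basis let
\[
P=\diag\big((\lambda-1)(\lambda-2),(\lambda-3)(\lambda-4)\big),\quad
\widehat P=\diag\big((\lambda-1)(\lambda-3),(\lambda-2)(\lambda-4)\big),
\]
and $Q=\diag(\lambda-1,\lambda-2,0,0)$. The two polynomials have the same eigenstructure. Let $F$ be the companion form of either one. Then $T'F=QS$ for some nonsingular $S$ if and only if the first two rows of $T'$ are left eigenvectors of $F$ for $1$ and $2$ and the other rows vanish. The first block of such an eigenvector is a left eigenvector of the polynomial. Hence the first block column of $T'$ has rank one for $P$ and rank two for $\widehat P$. Since $v\otimes I_2$ has rank zero or two, the form $Q$ occurs in $\M_1(\widehat P)$ but not in $\M_1(P)$.
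\end{remark}

\section{The $Z$-Rank and the Genericity of Linearizations}\label{sec:generic}

We now determine which parts of the Strong Linearization Theorem survive for a given singular polynomial. Put
\[
\delta=\begin{cases}1&\text{if all $\eta_i$ vanish, in particular if $P$ is regular},\\0&\text{otherwise}.\end{cases}
\]
We use an elementary test for individual pencils. Let the rows of $M(\lambda)\in\F[\lambda]^{p\times N}$ be a left minimal basis of $F_P$, and let $M(\infty)$ be the matrix of their leading coefficients. The space $\mathcal R(\mu)=\ker M(\mu)\subseteq\C^N$ has dimension $N-p$ for all $\mu\in\C\cup\{\infty\}$ \cite{Forney}.

\begin{lemma}\label{lem:test}
Let $T\in\F^{N\times N}$. The pencil $TF_P$ is a linearization for $P$ if and only if $T$ is injective on $\mathcal R(\mu)$ for all $\mu\in\C$. It is a strong linearization if and only if $T$ is, in addition, injective on $\mathcal R(\infty)$.
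\end{lemma}

\begin{proof}
The Smith form gives $F_P=ADA'$, where $D$ is the diagonal matrix of the $N-p$ invariant polynomials, $A(\mu)$ has full column rank and $A'(\mu)$ has full row rank for every $\mu\in\C$. From $MA=0$ we see that $A(\mu)$ has range $\mathcal R(\mu)$. The greatest common divisor of the minors of order $N-p$ of $TF_P$ is $\det D$ times that of the maximal minors of $TA$. So if $TF_P$ is a linearization, then $TA(\mu)$ has full column rank for all $\mu$. Conversely, in that case $TA$ can be completed to a unimodular matrix, and $TF_P$ has the Smith form of $F_P$. For the second claim, apply the same argument to $\rev_1F_P$ and the row-wise reversal of $M$. The kernel of the latter is $\mathcal R(\infty)$ at $0$ and $\mathcal R(1/\mu)$ at $\mu\ne0$.
\end{proof}

\begin{theorem}[Range of the Strong Linearization Theorem]\label{thm:slt}
Let $P(\lambda)\in\F[\lambda]^{n\times n}$ have degree $k\ge2$ and rank $n-p$, and let $v\ne0$.
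\begin{enumerate}
\item The $Z$-rank deficiencies of the linearizations in $\M_1(P;v)$ are exactly $0,1,\dots,p$. Those of the strong linearizations are exactly $0,1,\dots,p+\delta-1$.
\item All linearizations in $\M_1(P;v)$ are strong if and only if $\delta=1$.
\item All strong linearizations in $\M_1(P;v)$ are strictly equivalent if and only if at most one $\eta_i$ is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p=0$ everything follows from Lemma~\ref{lem:test}. Let $p\ge1$. The lists $\zeta^0=(0,\dots,0)$ and $\zeta^1=(\sum\eta_i,0,\dots,0)$ satisfy (\ref{dominance}). By Corollary~\ref{cor:indices}, they belong to a linearization and to a strong linearization respectively. They contain $p$ and $p+\delta-1$ zeros.

1. Left null vectors of $T$ are constant left null vectors of $TF_P$. So $\dim\ker T$ is at most the number $m$ of zero left minimal indices of $TF_P$. This gives both upper bounds, since a strong linearization has $\sum\zeta_i=\sum\eta_i$.

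Now let $TF_P$ realize $\zeta^0$ or $\zeta^1$. Choose a nonsingular $G$ such that the last $m$ rows of $GTF_P$ vanish. Replacing the last $m$ rows of $GT$ by zeros gives a matrix $T'$ with $T'F_P=GTF_P$ and $\dim\ker T'=m$. By Lemma~\ref{lem:test}, every matrix whose kernel lies in $\ker T'$ also yields a linearization, and a strong one in the case of $\zeta^1$. Lemma~\ref{lem:ansatz} turns it into a matrix of the form (\ref{char}) of the same rank. So all deficiencies $0,\dots,m$ occur.

2. If $\delta=1$, then (\ref{dominance}) forces $\zeta=\eta$. If $\delta=0$, a linearization with $\zeta^0$ is not strong.

3. If two $\eta_i$ are positive, then $\zeta^1$ differs from $\eta$. If only $\eta_1$ is positive, (\ref{dominance}) shows that no $\zeta_i$ lies strictly between $0$ and $\eta_1$. Equal sums then force $\zeta=\eta$ up to order. The same is clear if all $\eta_i$ vanish.
\end{proof}

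In particular, full $Z$-rank is necessary for a strong linearization precisely when $P$ is regular, or $p=1$ and $\eta_1>0$. In all other cases the failures are rarer than the hypersurface $\det T=0$ suggests.

\begin{theorem}[Codimension of the Exceptional Set]\label{thm:generic}
Let $P(\lambda)\in\F[\lambda]^{n\times n}$ have degree $k\ge2$ and rank $n-p$. Consider the set of pencils that are not linearizations for $P(\lambda)$ and the set of those that are not strong linearizations. Both sets have codimension $p+\delta$ in $\M_1(P;v)$ for every $v\ne0$, and codimension $\min\{k,p+\delta\}$ in $\M_1(P)$.
\end{theorem}

\begin{proof}
First let $\F=\C$. The cone $\mathcal S=\bigcup_{\mu\in\C}\mathcal R(\mu)$ is the image of the map $(\mu,x)\mapsto A(\mu)x$, with $A$ as in the proof of Lemma~\ref{lem:test}. Its closure is irreducible and has dimension at most $N-p+1$. If $\delta=1$, then $\mathcal R(\mu)$ is constant. If $\delta=0$, it is not, for otherwise $F_P$ would have $p$ independent constant left null vectors. In that case $\mathcal S$ properly contains $\mathcal R(0)$. Hence $\mathcal S$ has dimension $s=N-p+1-\delta$, and adding $\mathcal R(\infty)$ does not change this. Moreover, $\mathcal S$ contains the range of $F_P(0)$, so it does not lie in $E=e_1\otimes\C^n$.

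Fix $v\ne0$. By Lemma~\ref{lem:test}, the pencil (\ref{char}) is exceptional if and only if $T$ annihilates a line $\ell$ through the origin in $\mathcal S$, or in $\mathcal S\cup\mathcal R(\infty)$ in the strong case. This is impossible for $\ell\subseteq E$. The other lines form a family of dimension $s-1$. For each of them, $T\ell=0$ imposes $N$ independent affine conditions on $B$. The codimension is therefore at least $N-(s-1)=p+\delta$. In each of these affine spaces, the matrices with $\ker T=\ell$ form a nonempty Zariski open subset. These subsets are disjoint for distinct lines, so the codimension is exactly $p+\delta$.

Let $\F=\R$. The real points of a complex constructible set have real dimension at most its complex dimension, so the codimension is again at least $p+\delta$. We may take $A$ real. The Jacobian of $(\mu,x)\mapsto A(\mu)x$ then has rank $s$ at generic real points, too. So the real lines in $\mathcal S$ outside $E$ form a family of dimension $s-1$, and equality follows as before.

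Finally, the pencils with $v=0$ form a subspace of codimension $k$ in $\M_1(P)$, and none of them is a linearization.
\end{proof}

\begin{corollary}
For $\F=\R$, the strong linearizations in $\M_1(P)$ form a path-connected set if and only if $p+\delta\ge2$.
\end{corollary}

\begin{proof}
If $p+\delta\ge2$, the set is the complement of a semialgebraic subset of codimension at least two in a vector space, so it is path-connected. Otherwise $p+\delta=1$, and by Theorem~\ref{thm:slt} the set is given by $\det T\ne0$. This determinant changes sign when a column of $B$ is negated.
\end{proof}

\section{A Note on other Ansatz Spaces}\label{sec:other}

The space $\M_2(P)$ of \cite{FS} consists of the transposes of the pencils in $\M_1(P^T)$. All results above therefore hold for it with left and right exchanged.

The method also applies when both sides vary. Let $k=a+b+1$ with $a,b\ge1$, and fix a pencil $\Sigma$ with $(\Lambda_{a+1}^T\otimes I_n)\Sigma(\Lambda_{b+1}\otimes I_n)=P$. By \cite[Thm.~1]{FS2}, the block Kronecker ansatz space $\mathbb G_{a+1}(P)$ consists of the products
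\[
T_1\mathcal F_\alpha T_2=
\begin{bmatrix}I_{(a+1)n}&B_1\\0&C_1\end{bmatrix}
\begin{bmatrix}\alpha\Sigma&R_a^T\otimes I_n\\R_b\otimes I_n&0\end{bmatrix}
\begin{bmatrix}I_{(b+1)n}&0\\B_2&C_2\end{bmatrix}
\]
with a scalar $\alpha$ and arbitrary constant blocks $B_i$, $C_i$. (The field in \cite{FS2} is $\R$; over $\C$ we take this as the definition.) For $\alpha\ne0$, the pencil $\mathcal F_\alpha$ is a strong linearization for $P$ with left minimal indices $\eta_i+a$ and right minimal indices $\epsilon_i+b$ \cite{DLPV}.

Write $\zeta\succeq\eta$ if (\ref{dominance}) holds and the two lists have equal sums. By (\ref{kappafacts}) and (\ref{indexsum}), this is what the inequalities in Proposition~\ref{prop:multiples} amount to when all $c_j(\mu)$ vanish.

\begin{theorem}
Let $P(\lambda)\in\F[\lambda]^{n\times n}$ have rank $n-p$ and degree $k=a+b+1$ with $a,b\ge1$. Two lists $\zeta$, $\xi$ of $p$ nonnegative integers are the left and right minimal indices of a strong linearization in $\mathbb G_{a+1}(P)$ if and only if
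\[
\zeta\succeq(\eta_1+a,\dots,\eta_p+a)\qquad\text{and}\qquad\xi\succeq(\epsilon_1+b,\dots,\epsilon_p+b).
\]
\end{theorem}

\begin{proof}
Let $T_1\mathcal F_\alpha T_2$ be a strong linearization. Then $\alpha\ne0$, because $\mathcal F_0$ has rank $N-n$, and $T_1\mathcal F_\alpha$ has rank $N-p$. Apply Proposition~\ref{prop:multiples} to the multiplication by $T_1$, and its transpose to the subsequent multiplication by $T_2$. Neither step decreases any $w_j(\mu,\cdot)$, so both preserve these numbers. The first step keeps the right minimal indices and the second keeps the left ones. Both relations follow.

Conversely, let $E_1$ and $E_2$ be spanned by the first $(a+1)n$ and the first $(b+1)n$ unit vectors. For polynomial $x\in\mathcal N_r(P)$, the vector $\Sigma(\Lambda_{b+1}\otimes x)$ is annihilated by $\Lambda_{a+1}^T\otimes I_n$. It therefore equals $-(R_a^T\otimes I_n)y$ for a polynomial vector $y$. Stacking $\Lambda_{b+1}\otimes x$ on $y$ gives a null vector of $\mathcal F_1$, and the leading coefficient of $\mathcal F_1$ maps it to a vector with last block $x$. As in the proof of Theorem~\ref{main}, (\ref{room}) holds for $\mathcal F_1$ and $E_1$. By symmetry it holds for $\mathcal F_1^T$ and $E_2$.

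Proposition~\ref{prop:multiples} and Lemma~\ref{lem:ansatz}, with $\tau$ the inclusion of $E_1$, give a matrix $T_1$ of the required form such that $G=T_1\mathcal F_1$ is a strong linearization with left minimal indices $\zeta$ and right minimal indices $\epsilon_i+b$. Since $T_1^T\mathcal N_r(G^T)\subseteq\mathcal N_r(\mathcal F_1^T)$, we have $\mathcal V(G^T)\subseteq\mathcal V(\mathcal F_1^T)$. These spaces have the same dimension $\sum\zeta_i$, so they coincide. Thus (\ref{room}) holds for $G^T$ and $E_2$. The same two results, applied to $G^T$, now give $T_2^T$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For square real or complex matrix polynomials of degree at least two, we determined the Kronecker forms of all pencils of maximal rank in $\M_1(P)$ and the codimension of each form. The ways in which such a pencil can depart from the companion form are governed by the left minimal indices of $P(\lambda)$. This settles, for each singular polynomial, which implications of the Strong Linearization Theorem hold and what dimension the set of non-linearizations has. Pencils of smaller rank depend on more than the eigenstructure and were not classified. Rectangular polynomials, for which the dimension count in Lemma~\ref{lem:ansatz} can fail, were not treated either.

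\end{document}
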